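\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\cP{\mathcal{P}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Net}{Net}

\title{Dimension-Free Central Limit Theorems and\\ Single-Layer Networks: A Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the test function is a single-layer neural network, the error in the central limit theorem (CLT) is controlled by moments of one-dimensional projections, whatever the dimension. We ask which other test functions have this property. For classes of bounded Lipschitz or quasi-concave functions that are closed under translation and dilation, we prove that such a CLT holds for the level sets if and only if the class can be approximated by single-layer networks of bounded size. The proof rests on a quantitative inverse theorem: a bounded Lipschitz function with a polynomial CLT rate is within $(\log K)^{-1/2+o(1)}$ of a function of $K$ linear forms, and the exponent $1/2$ cannot be improved. For affine invariant classes of convex sets, the CLT forces each set to be exactly a cylinder over a base of bounded dimension.
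\end{abstract}

\section{Description of the problem}\label{sec:problem}

For $L\ge3$, write $X\in\cP_d(L)$ if $X$ is a random vector in $\R^d$ with
\[
\E X=0,\qquad \E XX^\top=I_d,\qquad \sup_{|a|=1}\E|a^\top X|^3\le L .
\]
Let $S_{n,X}=n^{-1/2}\sum_{i=1}^nX_i$, where the $X_i$ are independent copies of $X$, and let $Z\sim\gauss(0,I_d)$. For a Borel function $f:\R^d\to[-1,1]$ with upper level sets $A_t=\{f\ge t\}$, put
\[
\Delta_f=|\E f(S_{n,X})-\E f(Z)|,\qquad
\Lambda_f=\int_{-1}^1|\P(S_{n,X}\in A_t)-\P(Z\in A_t)|\,dt .
\]
The quantity $\Lambda_f$ is the Wasserstein distance between $f(S_{n,X})$ and $f(Z)$. Hence $\Delta_f\le\Lambda_f$, with equality for indicators.

\citet{BK} bound $\Delta_f$ in two ways: through the level sets of $f$, and by writing $f$ as a mixture of ReLU units. Let $\sigma(s)=\max\{s,0\}$, and for an integer $W$ let $\Net(W)$ consist of the functions
\[
g(x)=c_0+\sum_{j=1}^Wc_j\,\sigma(a_j^\top x-t_j),\qquad |a_j|=1,\quad |c_j|\le W,\quad |t_j|\le W .
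\]
Their bound for one unit gives $\Delta_g\le CLW^2/\sqrt n$ for every $X\in\cP_d(L)$. The dimension enters neither the constant nor the moment assumption. In the language of approximation theory this is a direct theorem, and we ask for the inverse theorem. \emph{If a test function obeys a CLT that needs only one-dimensional moments, must it be close to a small single-layer network?}

\begin{definition}
Let $\F$ be a class of Borel functions $f:\R^{d}\to[-1,1]$, where $d$ may depend on $f$. We call $\F$ \emph{invariant} if $f(\theta+\tau\,\cdot)\in\F$ whenever $f\in\F$, $\theta\in\R^d$ and $0<\tau\le1$. We say that $\F$ satisfies the \emph{marginal CLT} if, for every $L\ge 3$,
\[
\Lambda_n(\F,L):=\sup_{f\in\F}\ \sup_{X\in\cP_d(L)}\Lambda_f\longrightarrow0\qquad\text{as }n\to\infty .
\]
\end{definition}

For indicators, invariance is condition (A1) of \citet{Raic}, a standard assumption in Berry--Esseen theory. We answer the question in three forms.
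\begin{enumerate}
\item An invariant class of $1$-Lipschitz or quasi-concave functions satisfies the marginal CLT if and only if its members can be approximated at $S_{n,X}$ by networks whose size depends only on the accuracy (Theorem~\ref{thm:equiv}). For convex sets, one can use polyhedra with boundedly many facets (Corollary~\ref{cor:convex}).
\item A CLT bound at a single sample size makes a slightly smoothed version of any bounded $f$ close to a function of boundedly many linear forms (Theorem~\ref{thm:inverse}). For Lipschitz functions with a polynomial CLT rate, $K$ linear forms give error $(\log K)^{-1/2+o(1)}$, and this exponent is sharp (Corollary~\ref{cor:lip} and Theorem~\ref{thm:sharp}).
\item Every convex set that needs $k$ linear forms for its description has an affine image on which the CLT fails until $n$ is of order $k^{2/3}$ (Theorem~\ref{thm:affine}).
\end{enumerate}

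Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:inverse} contains the quantitative inverse theorem, and Section~\ref{sec:appl} derives the characterization from it. Affine invariant classes are treated in Section~\ref{sec:affine}, and Section~\ref{sec:disc} lists what remains open.

\paragraph{Notation.} The law of $Z$ is $\gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms, $\mathbb B$ for the closed unit ball, and $P_V$ for the orthogonal projection onto a subspace $V$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Literature Survey}\label{sec:lit}

\paragraph{Direct theorems.} The network bounds of \citet{BK} use the integral representations of \citet{KB}, and \citet{K2} extends them to further representations. For the class of all convex sets, \citet{Bentkus} and \citet{Raic} prove
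\begin{equation}\label{eq:bentkus}
|\P(S_{n,X}\in A)-\P(Z\in A)|\le Cd^{1/4}\,\E|X|^3/\sqrt n ,
\end{equation}
and \citet{Ling} removes the factor $d^{1/4}$. Since $\E|X|^3\ge d^{3/2}$, even that bound does not give a marginal CLT.

\paragraph{Lower bounds.} The lower bounds that we know fix a class of sets and determine how fast $d$ may grow with $n$. See \citet{KP} for rectangles, \citet{CD} for half-spaces, balls and convex sets, and \citet{Zh1,Zh2} for convex sets and ellipsoids. Here $d$ is unrestricted and the class is the unknown. We have not seen this problem posed before.

\paragraph{Functions of few linear forms.} These functions are called linear juntas by \citet{DMN}. Theorem~\ref{thm:inverse} has the form of the junta theorem of \citet{Friedgut}, with a CLT as its hypothesis. The closest Gaussian results are those of \citet{DNOS}, sharpened by \citet{Nad}. They approximate norms, and intersections of half-spaces at bounded distance from the origin, by juntas under $\gamma$. Those results concern suprema of Gaussian processes and do not involve sums of non-Gaussian vectors. Theorem~\ref{thm:inverse} requires no convexity.

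\paragraph{Borrowed ideas.} We pass from a low-dimensional gradient to a low-dimensional function by the Poincar\'e inequality, as in the active subspace method of \citet{CDW}. Lemma~\ref{lem:tensor} is modelled on the inequality of \citet{ES}. The example in Theorem~\ref{thm:sharp} is a smooth version of the Boolean address function, and its address is built from nearly orthogonal half-spaces, like the polytope of \citet{Nazarov}. The link between the inradius of a convex set and its response to dilation is used by \citet{DNS}.

\section{From bounds on $\Delta_f$ to approximation of $f$}\label{sec:inverse}

For a Borel function $f:\R^d\to[-1,1]$, define
\begin{align*}
D_n(f)&=\sup\big\{|\E f(\theta+\tau S_{n,X})-\E f(\theta+\tau Z)|:\ \theta\in\R^d,\ 0<\tau\le1,\ X\in\cP_d(3)\big\},\\
e_K(f)&=\inf_{\dim V\le K}\big(\E|f(Z)-\E[f(Z)\mid P_VZ]|^2\big)^{1/2}.
\end{align*}
Thus $e_K(f)$ is the distance in $L^2(\gamma)$ from $f$ to the functions of $K$ linear forms. Let $U_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,Z)$ and $\rho_N=\sqrt{N/(N+1)}$.

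\begin{theorem}\label{thm:inverse}
Let $f:\R^d\to[-1,1]$ be Borel, and suppose that $D_n(f)\le\eta$ for some $n\ge1$ and $0<\eta\le1/2$. Then for every integer $N\ge1$ there is an integer $K$, depending only on $n$, $\eta$ and $N$, such that
\[
e_K(U_{\rho_N}f)\le12N\sqrt\eta
\qquad\text{and}\qquad
\log K\le CN\log^2(1/\eta)\log(n/\eta).
\]
\end{theorem}

The proof uses the hypothesis only when $X$ is a mixture of two centered Gaussians with covariances between $I_d/2$ and $3I_d/2$. The conclusion therefore still holds if the CLT is assumed only for symmetric sub-Gaussian vectors with smooth densities.

\subsection{Lipschitz functions}

Write $h=\sum_{r\ge0}h_r$ for the Hermite decomposition of $h\in L^2(\gamma)$. We have $U_\rho h=\sum\rho^rh_r$, $\E|\nabla h(Z)|^2=\sum r\|h_r\|_2^2$ and $(1-\rho^r)^2\le r(1-\rho)$. It follows that
\begin{equation}\label{eq:noise}
\|h-U_{\rho_N}h\|_2\le \mathrm{Lip}(h)\,N^{-1/2}.
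\end{equation}

\begin{corollary}\label{cor:lip}
Let $f:\R^d\to[-1,1]$ be $1$-Lipschitz, and suppose that $D_n(f)\le Bn^{-\alpha}$ for all $n$, where $B,\alpha>0$. Then, with a constant depending only on $B$ and $\alpha$,
\[
e_K(f)\le C_{B,\alpha}\,\frac{(\log\log K)^{3/2}}{\sqrt{\log K}}\qquad\text{for all }K\ge16 .
\]
\end{corollary}

\begin{proof}
For $N\ge2$, apply Theorem~\ref{thm:inverse} with $\eta=N^{-3}$ and $n=\lceil(BN^3)^{1/\alpha}\rceil$. Together with \eqref{eq:noise}, it gives $e_K(f)\le13N^{-1/2}$ whenever $\log K\ge C_{B,\alpha}N\log^3N$. Take the largest admissible $N$, and use $e_K(f)\le1$ if there is none.
\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
For every sufficiently large $K$ there are a dimension $d$ and a $1$-Lipschitz function $f:\R^d\to[-1,1]$ such that $e_K(f)\ge c/\sqrt{\log K}$ and, for all $n$,
\[
D_n(f)\le C\min\big\{(\log K)^{-1/2},\ (\log K)^{11/2}n^{-1/2}\big\}\le Cn^{-1/24}.
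\]
\end{theorem}

So Corollary~\ref{cor:lip} is optimal up to the $\log\log K$ factor when $\alpha\le1/24$. Moreover, the function $(\log K)^{-11/2}f$ has $D_n\le Cn^{-1/2}$ and $e_K\ge c(\log K)^{-6}$. Even the Berry--Esseen rate therefore implies only a logarithmic rate of approximation.

\begin{proof}
Let $t=2\sqrt{\log K}$, $p=\P(\gauss(0,1)>t)$, $J=\lfloor1/(8e^4p)\rfloor$ and $q=\lceil5t^6\rceil$. For large $t$ we have $J\le e^{t^2}$. By Hoeffding's inequality and a union bound, normalized random sign vectors provide unit vectors $b_1,\dots,b_J\in\R^q$ with $|b_i^\top b_j|\le t^{-2}$ for $i\ne j$. For $(x,y)\in\R^q\times\R^J$ put
\[
\omega_j(x)=e^{2t(b_j^\top x-t)},\qquad
\chi_j=\frac{\omega_j}{1+\sum_i\omega_i},\qquad
f(x,y)=\frac1{5t}\sum_{j=1}^J\chi_j(x)\sin y_j .
\]
Since $\sum_j\chi_j\le1$ and $|\nabla\log\chi_j|\le4t$, the function $f$ is $1$-Lipschitz and $|f|\le1/(5t)$. In particular $D_n(f)\le1/t$.

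\emph{The CLT bound.} The derivatives of $\log(1+\sum_i\omega_i)$ in a direction $v$ are cumulants of a random variable bounded by $2t|v|$. Hence $|\partial_v^r\chi_j|\le C\chi_j(t|v|)^r$ for $r\le3$. We claim that $f(x+v,y+z)$ differs from its second order Taylor polynomial at $(x,y)$ by at most
\[
\frac Ct\Big(t^3|v|^3+\sum_j\chi_j(x)|z_j|^3\Big).
\]
If $t|v|\le1$, this follows from Taylor's theorem, because $\chi_j(x+sv)\le e^4\chi_j(x)$ for $0\le s\le1$. If $t|v|>1$, then $f(x+v,y+z)$ and each term of the polynomial satisfy the bound separately. For $X\in\cP_{q+J}(3)$, the vector of the first $q$ coordinates has third absolute moment at most $3q^{3/2}$. In each step of Lindeberg's replacement argument the increment $(v,z)$ is independent of $(x,y)$, so that argument gives $D_n(f)\le Ct^2q^{3/2}n^{-1/2}\le Ct^{11}n^{-1/2}$. Finally, $\min\{t^{-1},t^{11}n^{-1/2}\}\le n^{-1/24}$.

\emph{The lower bound.} Let $(x,y)$ be standard Gaussian and $\chi=(\chi_1(x),\dots,\chi_J(x))$. The event $\{t\le b_j^\top x\le t+1\}$ has probability at least $p/2$. Conditionally on such a value of $b_j^\top x$, each other $b_i^\top x$ is at most $2/t+G_+$ for a standard normal $G$. The normal density satisfies $\phi(s)\le\phi(t)e^{t(t-s)}$ on $[0,t]$. So the conditional mean of $\min\{1,\omega_i\}$ is at most
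\[
e^4\,\E\min\{1,e^{2t(G_+-t)}\}\le e^4\big(p+e^{-2t^2}+\phi(t)/t\big)\le4e^4p .
\]
By Markov's inequality, $\sum_{i\ne j}\omega_i<1$ with conditional probability at least $1/2$, and then $\chi_j\ge1/3$. Thus $\E|\chi|^2\ge Jp/36\ge c$.

On the other hand, $\E\chi_j\le\E\omega_j^{1/2}=e^{-t^2/2}=K^{-2}$. This bounds every row sum of the symmetric nonnegative matrix $\E\chi\chi^\top$, and hence its operator norm. Therefore $\E\dist(\chi,V')^2\ge c-1/K$ for every subspace $V'\subset\R^J$ of dimension at most $K$.

A function $g\in L^2(\gamma)$ of $K$ linear forms in $(x,y)$ is a function of $(x,P_{V'}y)$ for such a $V'$. Then $\E[gy\mid x]\in V'$, whereas $\E[fy\mid x]=e^{-1/2}\chi/(5t)$. Bessel's inequality in $y$ yields
$\|f-g\|_2^2\ge\E\dist(\chi,V')^2/(25et^2)\ge c/\log K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}

A rare event can hide a change of covariance that is small in operator norm. We show first that this forces the Hessian of the smoothed $f$ to have approximately low rank at every point. Its range may vary from point to point, and the main task is to find one subspace that nearly contains the gradient at most points.

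Let $F_s(\theta)=\E f(\theta+\sqrt s\,Z)$. We use the following standard facts, in which $h$ is smooth with bounded derivatives and may be vector valued:
\begin{equation}\label{eq:hermite}
\|h_r\|_2^2=\frac{\|\E D^rh(Z)\|_F^2}{r!},\qquad
\E\|D^2h(Z)\|_F^2=\sum_rr(r-1)\|h_r\|_2^2,\qquad
s^r\|D^rF_s(\theta)\|_F^2\le r!\,.
\end{equation}
The last one is Bessel's inequality for $f(\theta+\sqrt s\,\cdot)$.

\begin{lemma}\label{lem:mix}
Let $0<p\le1/2$, and let $\Gamma$ be a symmetric matrix with $\|\Gamma\|_\op\le p/2$. There is $X\in\cP_d(3)$ such that the total variation distance between the law of $S_{n,X}$ and $\gauss(0,I_d+\Gamma)$ is at most $np$.
\end{lemma}

\begin{proof}
Let $X$ have law $(1-p)\,\gauss(0,I_d+\Gamma)+p\,\gauss(0,I_d-\frac{1-p}p\Gamma)$. Its covariance is $I_d$. Both components have covariance between $I_d/2$ and $3I_d/2$, and $(3/2)^{3/2}\sqrt{8/\pi}<3$, so $X\in\cP_d(3)$. With probability at least $1-np$, all $n$ summands come from the first component.
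\end{proof}

For the rest of this section, $f$, $n$ and $\eta$ are as in Theorem~\ref{thm:inverse}, and $k=\lceil n^2/\eta^2\rceil$.

\begin{lemma}\label{lem:hess}
For all $\theta\in\R^d$ and $0<s\le1$, the matrix $H=sD^2F_s(\theta)$ is within $8\sqrt\eta$, in Frobenius norm, of a matrix of rank at most $k$.
\end{lemma}

\begin{proof}
Put $h=f(\theta+\sqrt s\,\cdot)$, so that $H=\E[h(Z)(ZZ^\top-I_d)]$ and $\|H\|_F^2\le2$. Obtain $T$ from $H$ by setting to zero the $k$ eigenvalues of largest modulus. Then $\|T\|_\op\le\sqrt{2/k}$. Suppose that $\|T\|_F>8\sqrt\eta$, and let $\Gamma=\sqrt\eta\,T/\|T\|_F$. Then
\[
\|\Gamma\|_F^2=\eta,\qquad \|\Gamma\|_\op\le\frac{\eta}{2n},\qquad \tr(H\Gamma)=\sqrt\eta\,\|T\|_F>8\eta .
\]
Let $\ell$ be the density of $\gauss(0,I_d+\Gamma)$ with respect to $\gamma$. Lemma~\ref{lem:mix} with $p=\eta/n$ gives
\[
|\E[h(Z)(\ell(Z)-1)]|\le D_n(f)+2\eta\le3\eta .
\]
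The first Hermite components of $\ell$ are $\ell_0=1$, $\ell_1=0$ and $\ell_2(x)=\frac12(x^\top\Gamma x-\tr\Gamma)$, and $\|\ell\|_2^2=\det(I_d-\Gamma^2)^{-1/2}$. Since $\eta\le1/2$,
\[
\|\ell-1-\ell_2\|_2^2=\det(I_d-\Gamma^2)^{-1/2}-1-\eta/2\le(1-\eta)^{-1/2}-1-\eta/2\le\eta^2 .
\]
Hence $\frac12\tr(H\Gamma)=\E[h(Z)\ell_2(Z)]\le4\eta$, a contradiction.
\end{proof}

For a random vector $u$, let
\[
w_m(u)=\min_{\dim V\le m}\E\dist(u,V)^2 .
\]
The minimum is attained by the span of $m$ leading eigenvectors of $\E uu^\top$. We write $w_m(u\mid\xi)$ for the same quantity under the conditional law of $u$ given $\xi$. The next lemma shows that a function which is low-dimensional in each variable separately is low-dimensional in all of them jointly, and that the squared errors add.

\begin{lemma}\label{lem:tensor}
Let $u$ be a function of independent random elements $\xi_1,\dots,\xi_N$ with $|u|\le1$, and let $\xi_{-j}=(\xi_i)_{i\ne j}$. For $m\ge1$, $\zeta>0$ and $K=(m\lceil4/\zeta^2\rceil)^N$,
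\[
w_K(u)\le\sum_{j=1}^N\E\,w_m(u\mid\xi_{-j})+N\zeta .
\]
\end{lemma}

\begin{proof}
Put $q=\lceil4/\zeta^2\rceil$. We first show that for independent $\xi,\xi'$ and $m_1,m_2\ge1$,
\begin{equation}\label{eq:two}
w_{qm_1m_2}(u)\le\E\,w_{m_1}(u\mid\xi)+\E\,w_{m_2}(u\mid\xi')+\zeta .
\end{equation}
Choose measurable optimal projections $P=P(\xi)$ and $Q=Q(\xi')$, of ranks at most $m_1$ and $m_2$. Let $V$ be spanned by $qm_1m_2$ leading eigenvectors of $\E P$ (or be the whole space, if its dimension is smaller), and let $\Pi=P_{V^\perp}$. Since $\tr\E P\le m_1$, we have $\|\Pi(\E P)\Pi\|_\op\le1/(qm_2)$. By independence,
\[
\E\|P\Pi Q\|_F^2=\tr\big(\Pi(\E P)\Pi\,\E Q\big)\le1/q .
\]
Any three vectors satisfy $|z|^2=|z-x|^2+|z-y|^2+2x^\top y-|z-x-y|^2$. With $z=\Pi u$, $x=\Pi Pu$ and $y=\Pi Qu$, this gives
\[
|\Pi u|^2\le|u-Pu|^2+|u-Qu|^2+2\|P\Pi Q\|_F .
\]
Taking expectations proves \eqref{eq:two}. The lemma follows by induction on $N$, the case $N=1$ being trivial. Apply the induction hypothesis conditionally on $\xi_N$, and then apply \eqref{eq:two} with $\xi=\xi_N$, $\xi'=\xi_{-N}$, $m_1=(mq)^{N-1}$ and $m_2=m$.
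\end{proof}

We use Lemma~\ref{lem:tensor} twice. The first application takes place at the scale of the smoothing.

\begin{lemma}\label{lem:local}
There is an integer $K_0=K_0(n,\eta)$ with $\log K_0\le C\log^2(1/\eta)\log(n/\eta)$ such that, for all $\theta\in\R^d$ and $0<s\le1/2$, the function $v(x)=\sqrt s\,\nabla F_s(\theta+\sqrt s\,x)$ satisfies $w_{K_0}(v(Z))\le133\eta$.
\end{lemma}

\begin{proof}
We have $\E D^rv(Z)=s^{(r+1)/2}D^{r+1}F_{2s}(\theta)$. So \eqref{eq:hermite} gives $|v|\le1$ and $\|v_r\|_2^2\le(r+1)2^{-r-1}$. Choose an integer $R\le C\log(1/\eta)$ with $2^{-R}\le\eta$ and $\sum_{r>R}r^32^{-r}\le\eta$. Let $\Pi$ be any orthogonal projection and $u=\Pi v$. By \eqref{eq:hermite},
\begin{equation}\label{eq:interp}
\E\|D^2u(Z)\|_F^2\le R^2\,\E|u(Z)|^2+\eta .
\end{equation}

Let $M=R^2$, and write $Z=G_1+\dots+G_M$ with independent $G_j\sim\gauss(0,I_d/M)$. Fix $j$, put $y=Z-G_j$, and let $\E_j$ integrate over $G_j$ alone. The Hermite expansion in $G_j$ reads
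\[
u(y+G_j)=b+HG_j+\varrho,\qquad b=\E_ju(y+G_j),\qquad H=s\,\Pi D^2F_{s(1+1/M)}(\theta+\sqrt s\,y).
\]
The remainder $\varrho$ is orthogonal to the affine functions of $G_j$, and by \eqref{eq:hermite} it satisfies $\E_j|\varrho|^2\le\E_j\|D^2u(y+G_j)\|_F^2/(2M^2)$.

Since $s\le s(1+1/M)\le1$, Lemma~\ref{lem:hess} gives $H=H'+H''$, where $H'$ has rank at most $k$ and $\|H''\|_F^2\le64\eta$. Using the subspace spanned by $b$ and the range of $H'$, we get
\[
w_{k+1}(u(Z)\mid G_{-j})\le\E_j|H''G_j+\varrho|^2\le\frac{64\eta}M+\frac{\E_j\|D^2u(Z)\|_F^2}{2M^2}.
\]
Now apply Lemma~\ref{lem:tensor} with $\zeta=\eta/M$, and then \eqref{eq:interp}. With $K_1=((k+1)\lceil4M^2/\eta^2\rceil)^M$, we obtain
\[
w_{K_1}(\Pi v(Z))\le\tfrac12\,\E|\Pi v(Z)|^2+66\eta .
\]
Let $\Pi$ project onto the orthogonal complement of an optimal subspace for $w_{iK_1}(v(Z))$. Then
\[
w_{(i+1)K_1}(v(Z))\le w_{K_1}(\Pi v(Z))\le\tfrac12\,w_{iK_1}(v(Z))+66\eta\qquad(i\ge0).
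\]
As $w_0(v(Z))\le1$, iteration gives $w_{RK_1}(v(Z))\le2^{-R}+132\eta\le133\eta$. Take $K_0=RK_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $s=1/(N+1)$ and $g=U_{\rho_N}f=F_s(\rho_N\,\cdot)$. Write $\rho_NZ=\sqrt s\,(Z_1+\dots+Z_N)$ with independent standard Gaussian $Z_j$, and let $u=\sqrt s\,\nabla F_s(\rho_NZ)$. As a function of any one $Z_j$, the vector $u$ has the form considered in Lemma~\ref{lem:local}. So Lemma~\ref{lem:tensor} with $\zeta=\eta$ gives $w_K(u)\le134N\eta$ for $K=(K_0\lceil4/\eta^2\rceil)^N$.

Let $V$ be an optimal subspace. We have $\nabla g(Z)=\sqrt N\,u$. The Gaussian Poincar\'e inequality on $V^\perp$, applied conditionally on $P_VZ$, now yields
\[
e_K(g)^2\le\E|P_{V^\perp}\nabla g(Z)|^2=Nw_K(u)\le134N^2\eta.\qedhere
\]
\end{proof}

\section{Applications of Theorem~\ref{thm:inverse}}\label{sec:appl}

\subsection{A characterization by single-layer networks}

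\begin{theorem}\label{thm:equiv}
Let $\F$ be an invariant class in which every function is $1$-Lipschitz or quasi-concave. The following are equivalent.
\begin{itemize}
\item[(a)] $\F$ satisfies the marginal CLT.
\item[(b)] For every $\varepsilon>0$ there are an integer $W$ and networks $g_f\in\Net(W)$, $f\in\F$, such that for every $L\ge3$,
\[
\limsup_{n\to\infty}\ \sup_{f\in\F}\ \sup_{X\in\cP_d(L)}\E|f(S_{n,X})-g_f(S_{n,X})|\le\varepsilon .
\]
\end{itemize}
\end{theorem}

The same network serves for every $X$, even though the law of $S_{n,X}$ may be singular with respect to $\gamma$.

We use the CLT in bounded dimension in the following form. If $h$ is $1$-Lipschitz and depends on at most $W$ linear forms, then
\begin{equation}\label{eq:fd}
\sup_{X\in\cP_d(L)}|\E h(S_{n,X})-\E h(Z)|\le C_{W,L}\,n^{-1/6}.
\end{equation}
Indeed, Gaussian smoothing at scale $\delta$ and Lindeberg's argument bound the left side by a constant times $\delta\sqrt W+\delta^{-2}LW^{3/2}n^{-1/2}$.

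\subsection{Classes of convex sets}

\begin{corollary}\label{cor:convex}
Let $\A$ be a class of convex Borel sets, closed under translations and under dilations by factors greater than one. Its indicators satisfy the marginal CLT if and only if for every $\varepsilon>0$ there are an integer $W$ and sets $\widetilde A$, $A\in\A$, each an intersection of $W$ half-spaces, such that for every $L\ge3$,
\[
\limsup_{n\to\infty}\ \sup_{A\in\A}\ \sup_{X\in\cP_d(L)}\P(S_{n,X}\in A\,\triangle\,\widetilde A)\le\varepsilon .
\]
\end{corollary}

\begin{proof}
Let $\widetilde A=\{\psi\le0\}$, where $\psi(x)=\max_{j\le W}(a_j^\top x-t_j)$ with $|a_j|=1$. Its indicator differs from $\min\{1,(1-\psi/\delta)_+\}$ by at most $(2-|\psi|/\delta)_+$. Both functions are $1/\delta$-Lipschitz, and the second has Gaussian mean at most $4W\delta$. So \eqref{eq:fd} implies
\begin{equation}\label{eq:poly}
\E|\ind_{\widetilde A}-g|(S_{n,X})-\E|\ind_{\widetilde A}-g|(Z)\longrightarrow0,
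\end{equation}
uniformly over such $\widetilde A$, $g\in\Net(W)$ and $X\in\cP_d(L)$. The case $g=0$ proves sufficiency, since the hypothesis also applies to $X=Z$.

For necessity, take the network $g$ that Theorem~\ref{thm:equiv}(b) assigns to $\ind_A$, so that $\|\ind_A-g\|_1\le\varepsilon$. Let $V$ be the span of its directions, and let $h(x)=\P(P_Vx+P_{V^\perp}Z\in A)$. Then $\|\ind_A-h\|_1\le2\varepsilon$. Marginals of log-concave functions are log-concave \citep{Prekopa}. Hence $A'=\{h\ge1/2\}$ is a convex cylinder over $V$, and $\gamma(A\triangle A')\le4\varepsilon$.

Intersect the base of $A'$ with a large ball, and keep the supporting half-spaces whose normals lie in a fine net of the unit sphere of $V$. This gives a polyhedron $\widetilde A$ with $\gamma(A'\triangle\widetilde A)\le\varepsilon$, and the number of half-spaces depends only on $\dim V$ and $\varepsilon$. Now $\|\ind_{\widetilde A}-g\|_1\le6\varepsilon$. By \eqref{eq:poly} and (b), the assertion holds with $7\varepsilon$ in place of $\varepsilon$.
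\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

Theorem~\ref{thm:inverse} gives an approximation under $\gamma$. To carry it over to $S_{n,X}$, we show that the CLT survives multiplication of $f$ by a ReLU unit. We do this by tilting the law of $X$, which disturbs the covariance slightly. In the next two lemmas $\F$ is an invariant class satisfying (a), the functions $f_n$ belong to $\F$, and the dimension and the random vectors may depend on $n$.

\begin{lemma}\label{lem:robust}
Fix $B\ge2$. Let $Y$ be centered, with covariance $\Sigma$ satisfying $\|\Sigma-I_d\|_\op\le Bn^{-1/2}$ and with $\sup_{|a|=1}\E|a^\top Y|^3\le B$. Then
\[
\sup_\theta|\E f_n(\theta+S_{n,Y})-\E f_n(\theta+Z)|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Put $\kappa=1+Bn^{-1/2}$ and $p=n^{-5/4}$. Let $Y'$ equal $Y$ with probability $1-p$, and otherwise let it be drawn from $\gauss(0,\Sigma+(\kappa I_d-\Sigma)/p)$. Then $Y'$ has covariance $\kappa I_d$. Its projections on unit vectors have third absolute moments at most $B+2p(\kappa+2Bn^{3/4})^{3/2}$, which is bounded in $n$. So $X=Y'/\sqrt\kappa$ lies in $\cP_d(L)$ for a fixed $L$. The laws of $S_{n,Y}$ and $S_{n,Y'}$ are within $np\to0$ in total variation.

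Split $S_{n,Y'}$ into sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. A part with $m$ terms has the law of $\sqrt{\kappa m/n}\,S_{m,X}$, and $\kappa m/n\le1$ for large $n$. By invariance and (a), we may replace the two parts by Gaussians one after the other, each time conditioning on the other part. This gives
\[
\sup_\theta|\E f_n(\theta+S_{n,Y})-\E f_n(\theta+\sqrt\kappa\,Z)|\longrightarrow0 .
\]
The same statement holds for $Y=Z$, and the lemma follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:ridge}
Fix $L$ and $W$, and let $X\in\cP_d(L)$, $|a_n|=1$ and $|t_n|\le W$. Then
\[
\E\big[f_n(S_{n,X})\,\sigma(a_n^\top S_{n,X}-t_n)\big]-\E\big[f_n(Z)\,\sigma(a_n^\top Z-t_n)\big]\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Let $\xi=a_n^\top X/\sqrt n$, and let $\bar\xi$ be the point of $[-1,1]$ nearest to $\xi$. Define $\bar\xi_i$ from $X_i$ in the same way, and put $T_n=\sum_{i\le n}\bar\xi_i$. Then $\P(T_n\ne a_n^\top S_{n,X})\le Ln^{-1/2}$.

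Fix $z\in\R$. For $r=0,1,2$ we have $|e^{z\bar\xi}-\sum_{l\le r}(z\xi)^l/l!|\le C_z|\xi|^{r+1}$. H\"older's inequality gives $\E|b^\top X|^{2-r}|\xi|^{r+1}\le Ln^{-(r+1)/2}$ for $|b|=1$. Hence
\[
m_n:=\E e^{z\bar\xi}=1+\frac{z^2}{2n}+O(n^{-3/2}),\quad
\E Xe^{z\bar\xi}=\frac{za_n}{\sqrt n}+O(n^{-1}),\quad
\E XX^\top e^{z\bar\xi}=I_d+O(n^{-1/2}).
\]
The last two errors are in Euclidean and operator norm, and all constants depend only on $z$ and $L$.

Reweight the law of $X$ by $e^{z\bar\xi}/m_n$. The new law has a mean $b_n$ with $|\sqrt n\,b_n-za_n|\to0$, and its centered version $Y$ satisfies the hypotheses of Lemma~\ref{lem:robust}. A shift of $Z$ by $v$ changes its law by at most $|v|$ in total variation. Therefore
\begin{align}
\E[f_n(S_{n,X})e^{zT_n}]&=m_n^n\,\E f_n(\sqrt n\,b_n+S_{n,Y})\notag\\
&=e^{z^2/2}\,\E f_n(za_n+Z)+o(1)=\E[f_n(Z)e^{za_n^\top Z}]+o(1).\label{eq:laplace}
\end{align}

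Define positive measures on $\R$ by
\[
\mu_n=\E[(2+f_n(S_{n,X}))\ind\{T_n\in\cdot\,\}],\qquad
\nu_n=\E[(2+f_n(Z))\ind\{a_n^\top Z\in\cdot\,\}] .
\]
Each $\nu_n$ lies between one and three times the standard normal law. So every subsequence has a further subsequence along which $t_n$ converges and $\nu_n$ converges weakly to some $\nu$, with convergence of the moment generating functions. By \eqref{eq:laplace} and $m_n^n\to e^{z^2/2}$, the moment generating functions of $\mu_n$ have the same limit at every real $z$. The continuity theorem of \citet{Curtiss} gives $\mu_n\to\nu$ weakly.

This remains true when $T_n$ is replaced by $a_n^\top S_{n,X}$ in the definition of $\mu_n$. All the measures then have second moments at most $3$, so the integrals of $\sigma(\cdot-t_n)$ against $\mu_n$ and $\nu_n$ have the same limit. By \eqref{eq:fd}, the contributions of the constant $2$ cancel in the limit.
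\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Assume (b). By the triangle inequality, $\Lambda_f$ is at most
$\E|f-g_f|(S_{n,X})+\E|f-g_f|(Z)$ plus the Wasserstein distance between $g_f(S_{n,X})$ and $g_f(Z)$. The last term tends to zero uniformly by \eqref{eq:fd}. Since $Z\in\cP_d(L)$, we obtain $\limsup_n\Lambda_n(\F,L)\le2\varepsilon$. This proves (a).

Now assume (a), and fix $\varepsilon>0$.

\emph{Step 1: $\sup_{f\in\F}\|f-U_{\rho_N}f\|_2\to0$ as $N\to\infty$.} For Lipschitz $f$ this is \eqref{eq:noise}. Let $f$ be quasi-concave, so that its level sets $A_t$ are convex. For $n\ge2$ put $p=n^{-2}$, $\lambda=(1-p/2)^{-1/2}$ and $\beta=\sqrt{\lambda-1}$. Lemma~\ref{lem:mix} with $\Gamma=-pI_d/2$ gives
\begin{equation}\label{eq:dilate}
\int_{-1}^1|\gamma(\lambda A_t)-\gamma(A_t)|\,dt\le\Lambda_n(\F,3)+2/n .
\end{equation}

Let $A$ be convex with $\gamma(A)\ge\beta$. Its boundary is null, so we may take it closed. The point $b=\E[Z\mid Z\in A]$ satisfies $|b|\le1/\beta$. For $|a|=1$, the conditional density of $a^\top Z$ given $Z\in A$ is at most $1/(\beta\sqrt{2\pi})$, and so $\sup_{x\in A}a^\top x\ge a^\top b+\beta$. Hence $b+\beta\mathbb B\subset A$. By convexity, $A+\beta^3\mathbb B\subset\lambda A-\beta^2b$. As $|\beta^2b|\le\beta$, it follows that
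\begin{equation}\label{eq:shell}
\gamma(A+\beta^3\mathbb B)\le\gamma(\lambda A)+\beta .
\end{equation}

Set $h_t=(1-\beta^{-3}\dist(\cdot,A_t))_+$ if $\gamma(A_t)\ge\beta$, and $h_t=0$ otherwise. The function $\tilde f=-1+\int_{-1}^1h_t\,dt$ takes values in $[-1,1]$ and is $2\beta^{-3}$-Lipschitz. By \eqref{eq:dilate} and \eqref{eq:shell},
\[
\tfrac12\|f-\tilde f\|_2^2\le\|f-\tilde f\|_1\le\Lambda_n(\F,3)+2/n+2\beta .
\]
By \eqref{eq:noise}, $\|f-U_{\rho_N}f\|_2\le2\|f-\tilde f\|_2+2\beta^{-3}N^{-1/2}$. Let $N\to\infty$ and then $n\to\infty$.

\emph{Step 2: approximation under $\gamma$.} Fix $N$ with $\|f-U_{\rho_N}f\|_2\le\varepsilon/3$ for all $f\in\F$. By invariance, $D_n(f)\le\Lambda_n(\F,3)\to0$. Theorem~\ref{thm:inverse} therefore gives one $K$ with $e_K(U_{\rho_N}f)<\varepsilon/3$ for all $f\in\F$.

Conditioning on $P_VZ$ commutes with $U_{\rho_N}$. So the approximating function of $P_VZ$ lies in the image under $U_{\rho_N}$ of the unit ball of $L^2(\R^m,\gamma)$, where $m=\dim V\le K$. This image is relatively compact, because the eigenvalues $\rho_N^r$ have finite multiplicity. Networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure on $\R^m$ \citep[Theorem 1]{Hornik}. We apply this to the activation $\sigma(s)-\sigma(s-1)$ and choose a finite $\varepsilon/3$-net of such networks for each $m\le K$. This gives one $W$ and networks $g_f\in\Net(W)$ with
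\[
|g_f|\le W,\qquad\|f-g_f\|_2\le\varepsilon\qquad(f\in\F).
\]

\emph{Step 3: approximation at $S_{n,X}$.} Expand $(f-g_f)^2=f^2-2fg_f+g_f^2$. For each of the three terms, the difference between its expectations at $S_{n,X}$ and at $Z$ tends to zero, uniformly over $f\in\F$ and $X\in\cP_d(L)$. For $f^2$ the difference is at most $2\Lambda_n(\F,L)$. For $g_f^2$, which is $2W^3$-Lipschitz, use \eqref{eq:fd}. For $fg_f$, use (a) for the constant term and Lemma~\ref{lem:ridge} for each of the $W$ units; that lemma holds along arbitrary sequences, and hence uniformly. Thus
\[
\limsup_{n\to\infty}\ \sup_{f\in\F}\ \sup_{X\in\cP_d(L)}\E(f-g_f)^2(S_{n,X})\le\varepsilon^2,
\]
which implies (b).
\end{proof}

\section{Affine invariance and convex level sets}\label{sec:affine}

\citet{Bentkus} assumes more than invariance in our sense: his classes are closed under $A\mapsto DA+b$ for every symmetric invertible $D$ and every $b$. Under that assumption the approximation in Corollary~\ref{cor:convex} gives way to an exact description. For a closed convex set $A$ with nonempty interior, let $k(A)$ be the least number of linear forms on which $\ind_A$ depends.

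\begin{theorem}\label{thm:affine}
Let $A\subset\R^d$ be closed and convex with nonempty interior, and let $1\le n\le c\,k(A)^{2/3}$. There are a symmetric invertible matrix $D$, a vector $b$ and $X\in\cP_d(3)$ such that
\[
|\P(S_{n,X}\in DA+b)-\P(Z\in DA+b)|\ge1/20 .
\]
Consequently, a class $\A$ of such sets that is closed under these maps satisfies the marginal CLT if and only if $\sup_{A\in\A}k(A)<\infty$.
\end{theorem}

\begin{proof}
Both $\gamma$ and $\cP_d(3)$ are rotation invariant. By polar decomposition, we may therefore use arbitrary invertible affine maps. We take $c$ small, so that $k:=k(A)-1\ge1$.

The set $A$ is the product of a subspace and a convex subset of $\R^{k+1}$ that contains no line. The recession cone of the latter meets some hyperplane only at the origin. Hence $A$ has a compact $k$-dimensional section through an interior point. After an affine map this section is $A_0\times\{0\}$, where $A_0\subset\R^k$ has Gaussian measure $0.9$ and its inscribed ellipsoid of maximal volume is a ball $r\mathbb B$.

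As $s\downarrow0$, the indicators of the affine images $\{(x,y):(x,sy)\in A\}$ converge almost everywhere to the indicator of $A_*=A_0\times\R^{d-k}$. So it suffices to find $X\in\cP_d(3)$ with a density such that $|\P(S_{n,X}\in A_*)-0.9|\ge0.07$. We specify the first $k$ coordinates of $X$; the others are independent standard normals. Let $p=1/(100n)$ and $\delta=p^{1/3}/4$.

\emph{Case 1: $\delta r\ge2$.} Use the law $(1-p)\,\gauss(0,(1-\delta)I_k)+p\,\gauss(0,(1+\frac{1-p}p\delta)I_k)$. Its covariance is $I_k$, and for $|a|=1$,
\[
\E|a^\top X|^3\le\sqrt{8/\pi}\,\big(1+p(1+\delta/p)^{3/2}\big)=\sqrt{8/\pi}\,\big(1+(p^{2/3}+1/4)^{3/2}\big)<3 .
\]
By convexity, $(1-\delta)^{-1/2}A_0\supset A_0+(\delta r/2)\mathbb B\supset A_0+\mathbb B$. With $\Phi$ the normal distribution function, the Gaussian isoperimetric inequality gives
\[
\P(S_{n,X}\in A_*)\ge\Phi(\Phi^{-1}(0.9)+1)-np\ge0.97 .
\]

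\emph{Case 2: $\delta r<2$, so that $r^3\le Cn$.} By John's theorem \citep[see][]{Ball}, there is a random unit vector $U$ with $\E U=0$, $\E UU^\top=I_k/k$ and $A_0\subset\{x:U^\top x\le r\}$. Let $J=2r\sqrt n\,U$ with probability $1/n$, and $J=0$ otherwise. Then $J$ is centered with covariance $(4r^2/k)I_k$. If $c$ is small enough, then for $|a|\le1$,
\[
\E|a^\top J|^3\le8r^3\sqrt n/k\le Cn^{3/2}/k\le1/64 .
\]
In particular $4r^2/k\le1/16$. Use the vector $\sqrt{1-4r^2/k}\,G+J$, where $G$ is an independent standard Gaussian. Minkowski's inequality gives $X\in\cP_d(3)$, because $(8/\pi)^{1/6}+1/4<3^{1/3}$.

With probability at least $1/e$, exactly one of the $n$ summands has $J\ne0$. Given this event and the direction $U$ of that jump, the component of $S_{n,X}$ along $U$ is $2r$ plus a centered Gaussian. It exceeds $r$ with probability at least $1/2$. So $\P(S_{n,X}\in A_*)\le1-1/(2e)<0.82$.

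This proves the inequality, and with it the necessity of $\sup_Ak(A)<\infty$. Sufficiency follows from \eqref{eq:bentkus} in dimension $k(A)$, which bounds the error by $CLk(A)^{7/4}/\sqrt n$.
\end{proof}

\section{Discussion}\label{sec:disc}

For invariant classes of Lipschitz or quasi-concave functions, approximation by single-layer networks accounts for every CLT for level sets that depends only on one-dimensional moments. In this qualitative sense the method of \citet{BK} is complete. Quantitatively it can be wasteful. By Theorem~\ref{thm:sharp}, a function with the Berry--Esseen rate may need $\exp(\varepsilon^{-c})$ neurons to reach accuracy $\varepsilon$.

Several questions remain. Our proofs use the CLT at all translations and at small scales, and we do not know whether the CLT for $f$ alone suffices. Theorem~\ref{thm:inverse} holds for all bounded Borel functions, but Theorem~\ref{thm:equiv} uses the Lipschitz or quasi-concavity assumption to remove the smoothing. At the rate $n^{-1/2}$, we have only shown that the best exponent of $1/\log K$ in Corollary~\ref{cor:lip} lies between $1/2$ and $6$. We also do not know whether the exponent $2/3$ in Theorem~\ref{thm:affine} is optimal.

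\begin{thebibliography}{99}

\bibitem[Ball(1997)]{Ball}
Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1--58. Cambridge University Press.

\bibitem[Banerjee and Kuchibhotla(2023)]{BK}
Banerjee, A. and Kuchibhotla, A.~K. (2023). Central limit theorems and approximation theory: Part I. arXiv:2306.05947.

\bibitem[Bentkus(2004)]{Bentkus}
Bentkus, V. (2004). A Lyapunov type bound in $\R^d$. \emph{Teor. Veroyatn. Primen.}, 49(2):400--410.

\bibitem[Choudhury and Das(2026)]{CD}
Choudhury, M. and Das, D. (2026). Optimal dimension growth rates in the high dimensional central limit theorems. arXiv:2610.24183.

\bibitem[Constantine et~al.(2014)]{CDW}
Constantine, P.~G., Dow, E., and Wang, Q. (2014). Active subspace methods in theory and practice: applications to kriging surfaces. \emph{SIAM J. Sci. Comput.}, 36(4):A1500--A1524.

\bibitem[Curtiss(1942)]{Curtiss}
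Curtiss, J.~H. (1942). A note on the theory of moment generating functions. \emph{Ann. Math. Statist.}, 13(4):430--433.

\bibitem[De et~al.(2018)]{DMN}
De, A., Mossel, E., and Neeman, J. (2018). Is your function low-dimensional? arXiv:1806.10057.

\bibitem[De et~al.(2024)]{DNOS}
De, A., Nadimpalli, S., O'Donnell, R., and Servedio, R.~A. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

\bibitem[De et~al.(2022)]{DNS}
De, A., Nadimpalli, S., and Servedio, R.~A. (2022). Convex influences. In \emph{Innovations in Theoretical Computer Science (ITCS)}.

\bibitem[Efron and Stein(1981)]{ES}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.}, 9(3):586--596.

\bibitem[Friedgut(1998)]{Friedgut}
Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18(1):27--35.

\bibitem[Hornik(1991)]{Hornik}
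Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4(2):251--257.

\bibitem[Klusowski and Barron(2018)]{KB}
Klusowski, J.~M. and Barron, A.~R. (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. \emph{IEEE Trans. Inform. Theory}, 64(12):7649--7656.

\bibitem[Kock and Preinerstorfer(2023)]{KP}
Kock, A.~B. and Preinerstorfer, D. (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.

\bibitem[Kuchibhotla(2023)]{K2}
Kuchibhotla, A.~K. (2023). Central limit theorems and approximation theory: Part II. arXiv:2306.14382.

\bibitem[Ling(2026)]{Ling}
Ling, Z. (2026). The multivariate Berry--Esseen theorem with an absolute constant. arXiv:2611.02195.

\bibitem[Nadimpalli(2026)]{Nad}
Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.

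\bibitem[Nazarov(2003)]{Nazarov}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343.

\bibitem[Rai\v{c}(2019)]{Raic}
Rai\v{c}, M. (2019). A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli}, 25(4A):2824--2853.

\bibitem[Zhilova(2026a)]{Zh1}
Zhilova, M. (2026a). Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106.

\bibitem[Zhilova(2026b)]{Zh2}
Zhilova, M. (2026b). Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195.

\end{thebibliography}
\end{document}
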